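\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}

\title{Concavity of the reciprocal of Fisher information for log-concave densities via the Cram\'er--Rao inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\small
\parbox{0.85\textwidth}{
\textbf{Abstract.} Let $X$ be a random vector in $\R^n$ with a log-concave density, and let $Z_t$ be an independent Gaussian noise of covariance $t\,\Id$. Toscani showed that the reciprocal of the Fisher information of $X+Z_t$ is concave in $t$. We give an elementary proof: the Cram\'er--Rao inequality for a conditional density, followed by the Cauchy--Schwarz inequality, compares this function directly with its tangent lines. No formula for its second derivative is needed. For log-concave $X$ we also recover the sign of the third derivative of the entropy power, and the cases of equality.
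}
\end{center}

\section{Introduction}

The entropy, the entropy power and the Fisher information of a random vector $X$ in $\R^n$, $n\ge1$, with density $f$ are
\[
H(X)=-\int f\log f,\qquad N(X)=\frac{e^{2H(X)/n}}{2\pi e},\qquad
I(X)=I(f)=\int_{\{f>0\}}\frac{|\nabla f|^2}{f}.
\]
As usual, $I(X)=+\infty$ if $f$ has no weak gradient. Put $\tilde I(X)=n/I(X)$, and let $Z_t$ be a centered Gaussian vector of covariance $t\,\Id$, independent of $X$.

The functionals $N$ and $\tilde I$ both take the value $t$ at $Z_t$. Both are superadditive on independent sums, by the entropy power inequality (EPI) and the Blachman--Stam inequality \cite{Sha,Sta,Bla}. Costa \cite{Cos} strengthened the EPI for a Gaussian summand by showing that $N(X+Z_t)$ is concave in $t$; shorter proofs are due to Dembo \cite{Dem} and Villani \cite{Vil}. Toscani \cite{Tos} found the counterpart for $\tilde I$: if $f$ is log-concave, then
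\begin{equation}\label{conc}
\frac{d^2}{dt^2}\,\tilde I(X+Z_t)\le0,\qquad t>0.
\end{equation}
He deduced that, under the same hypothesis, the third derivative of $N(X+Z_t)$ is nonnegative. The purpose of this note is to give a simpler proof of \eqref{conc}.

Earlier arguments start from the classical identity \cite{McK,Vil}
\begin{equation}\label{JJ}
\frac d{dt}I(X+Z_t)=-J(X+Z_t),\qquad J(X)=\int\tr\big[(\nabla^2\log f)^2\big]f,
\end{equation}
and estimate the rate of change of $J$. In \cite{Tos} this is done by optimizing and expanding a sharp convolution inequality for $J$, proved separately in \cite{Tos2}. The shortest route known to us differentiates \eqref{JJ} once more. If $f_t$ is the density of $X+Z_t$ and $A_t=-\nabla^2\log f_t$, a Bochner-type computation along the heat flow gives
\begin{equation}\label{boch}
\frac{d^2}{dt^2}I(X+Z_t)=\int\big(|\nabla A_t|^2+2\tr A_t^3\big)f_t;
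\end{equation}
see for instance \cite[Lemma 4]{ZFGW}. When $A_t\ge0$, one obtains \eqref{conc} by dropping the first term and applying the Cauchy--Schwarz inequality to the second. The work lies in \eqref{boch}. It requires the evolution equation of the Hessian, which contains fourth derivatives of $\log f_t$, and integrations by parts on the resulting terms. Such computations have been carried to higher orders in \cite{CG,ZAG,Wan}; see also the survey \cite{Led}. The conjectured alternation of signs at all orders is now known to fail, even for log-concave densities \cite{GS,ZFGW2}.

The proof given here bypasses \eqref{boch} and never differentiates $J$. We fix two times $s<t$ and apply the Cram\'er--Rao inequality to the law of the vector at time $s$, given its value at time $t$. For log-concave $X$, the Cauchy--Schwarz inequality turns the result into
\begin{equation}\label{key}
\frac1{I(X+Z_s)}\le\frac1{I(X+Z_t)}-(t-s)\,\frac{J(X+Z_t)}{I^2(X+Z_t)}.
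\end{equation}
By \eqref{JJ}, the right-hand side is the tangent line at $t$, and concavity follows. The argument uses two space derivatives of the density and no evolution equation. It also yields a short proof of \eqref{JJ} in the log-concave case. The only non-elementary fact it quotes, also needed by both proofs above, is Pr\'ekopa's theorem \cite{Pre} that the convolution of two log-concave densities is log-concave.

The individual ingredients are known. The formula \eqref{cov} below for the conditional covariance goes back to Hatsell and Nolte \cite{HN}. Both it and the formula \eqref{fis} for the conditional Fisher information appear in Wibisono and Jog \cite[Lemma 8 and Appendix D]{WJ}, who study the convexity of mutual information. Applying the Cram\'er--Rao inequality separately for each observation, before averaging, is the idea behind the tighter Bayesian bounds of Bacharach, Fritsche, Orguner and Chaumette \cite{BFOC}. The projection property of scores comes from Stam and Blachman \cite{Sta,Bla}. What we have not found in the literature is the derivation of \eqref{key}, and hence of \eqref{conc}, from these facts.

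Section \ref{sec2} contains the proof. Section \ref{sec3} recovers the consequence for Costa's EPI, and Section \ref{sec4} treats the associated isoperimetric inequalities and the cases of equality.

\section{The concavity property}\label{sec2}

From now on $f$ is log-concave, that is, $f=e^{-\Phi}$ with $\Phi:\R^n\to(-\infty,+\infty]$ convex. Let $z_t$ be the density of $Z_t$, and put $f_0=f$. For $t>0$ the density $f_t=f*z_t$ of $W_t=X+Z_t$ is positive and smooth in $(t,x)$. For each $t>0$, it and its space derivatives are bounded and integrable. By Pr\'ekopa's theorem,
\[
A_t=-\nabla^2\log f_t\ge0.
\]
We write $I(t)$, $J(t)$ and $u(t)$ for $I(W_t)$, $J(W_t)$ and $\tilde I(W_t)$. Let $\lambda_1,\dots,\lambda_n\ge0$ be the eigenvalues of the random matrix $A_t(W_t)$. Since $|\nabla f_t|^2/f_t=f_t\tr A_t+\Delta f_t$ and $\int\Delta f_t=0$, we have
\begin{equation}\label{mom}
I(t)=\E\sum_i\lambda_i,\qquad J(t)=\E\sum_i\lambda_i^2.
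\end{equation}

Fix $0\le s<t$, put $h=t-s$, and realize $W_t$ as $W_s+\sqrt h\,G$, where $G$ is a standard Gaussian vector independent of $W_s$. The density of $W_s$ given $W_t=y$ is
\[
p_y(x)=\frac{f_s(x)\,z_h(y-x)}{f_t(y)}.
\]
Differentiating the Gaussian factor in $f_t=f_s*z_h$ gives
\[
\frac{\nabla f_t(y)}{f_t(y)}=\int\frac{x-y}h\,p_y(x)\,dx,\qquad
\frac{\nabla^2f_t(y)}{f_t(y)}=\int\frac{(x-y)(x-y)^T}{h^2}\,p_y(x)\,dx-\frac{\Id}h.
\]
The covariance matrix of $p_y$ is therefore
\begin{equation}\label{cov}
\Cov(p_y)=h\,\big(\Id-hA_t(y)\big).
\end{equation}
The covariance of a density is positive definite, so $h\lambda_i<1$. The choice $s=0$ shows that $0\le A_t\le\Id/t$. In particular $I(t)$ and $J(t)$, which are positive, are finite.

Now let $s>0$. At $(x,y)=(W_s,W_t)$ the score $\nabla_x\log p_y(x)$ equals $\nabla\log f_s(W_s)+G/\sqrt h$. The two terms are independent and the second is centered, so
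\begin{equation}\label{fis}
\int I(p_y)\,f_t(y)\,dy=I(s)+\frac nh.
\end{equation}

The Cram\'er--Rao inequality links \eqref{cov} and \eqref{fis}. If $p$ is a positive smooth density with mean $m$ and covariance $C$, and $p$ and $\nabla p$ decay rapidly, then $\int(x-m)\nabla p^T=-\Id$, and hence
\[
0\le\int\big|\nabla\log p+C^{-1}(x-m)\big|^2p=I(p)-\tr C^{-1}.
\]
This applies to $p_y$, because $f_s$ and $\nabla f_s$ are bounded. Averaging over $y$, we obtain
\begin{equation}\label{CR}
I(s)\ge\E\sum_i\left(\frac1{h(1-h\lambda_i)}-\frac1h\right)=\E\sum_i\frac{\lambda_i}{1-h\lambda_i}.
\end{equation}
Since $\lambda_i\ge0$, the Cauchy--Schwarz inequality and \eqref{mom} now give
\[
I(t)^2\le\Big(\E\sum_i\frac{\lambda_i}{1-h\lambda_i}\Big)\Big(\E\sum_i\lambda_i(1-h\lambda_i)\Big)\le I(s)\,\big(I(t)-hJ(t)\big).
\]
Division by $I(s)I(t)^2$ yields \eqref{key}. By \eqref{JJ} we have $u'=nJ/I^2$, so \eqref{key} reads
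\[
u'(t)\le\frac{u(t)-u(s)}{t-s},\qquad 0<s<t.
\]
Equivalently, the quotient on the right has a nonpositive derivative in $t$. Thus the slopes of the chords issuing from any point $s>0$ are nonincreasing, and $u$ is concave on $(0,\infty)$.

\medskip
For a reader who accepts the classical identity \eqref{JJ}, the proof is complete. Here is a derivation of that identity in the present setting. Let $\rho_t=-\nabla\log f_t$, a Lipschitz map with derivative $A_t$. The relation $\nabla f_t=(\nabla f_s)*z_h$ says that
\begin{equation}\label{proj}
\rho_t(W_t)=\E\big[\rho_s(W_s)\,\big|\,W_t\big].
\end{equation}
Since conditional expectation is an orthogonal projection,
\[
I(s)-I(t)=\E|\rho_t(W_t)-\rho_s(W_s)|^2\le\E|\rho_s(W_t)-\rho_s(W_s)|^2.
\]
A lower bound comes from \eqref{CR} and $\lambda_i/(1-h\lambda_i)\ge\lambda_i+h\lambda_i^2$. Together they give
\[
J(t)\le\frac{I(s)-I(t)}{h}\le\E\,\Big|\int_0^1A_s\big(W_s+\theta\sqrt h\,G\big)\,G\,d\theta\Big|^2.
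\]
Take $W_s=X+\sqrt s\,G'$, with $G'$ standard Gaussian and independent of $(X,G)$, and let $s,t\to\tau>0$. The matrix $A_t(x)$ is continuous in $(t,x)$ and has norm at most $1/t$. By dominated convergence both bounds tend to $J(\tau)$. Hence $I'(\tau)$ exists and equals $-J(\tau)$.

We have established Toscani's theorem.

\begin{thm}[Toscani \cite{Tos}]\label{main}
Let $n\ge1$, let $X$ have a log-concave density on $\R^n$, and let $Z_t\sim N(0,t\,\Id)$ be independent of $X$. Then $t\mapsto1/I(X+Z_t)$ is concave on $(0,\infty)$.
\end{thm}

\begin{rem}
Two routine facts give the other forms of the statement found in \cite{Tos}.

(i) \emph{Concavity holds on $[0,\infty)$.} It suffices to check that $u(0)\le u(t)$ for all $t>0$. This is trivial if $I(X)=\infty$. Otherwise $\nabla f\in L^1$, so \eqref{proj} holds with $s=0$, and $I(t)\le I(X)$ by Jensen's inequality.

(ii) \emph{The function $I(t)$ is smooth for $t>0$, so \eqref{conc} holds at every $t>0$.} This is standard, and can be checked as follows. Every derivative of $z_t(w)$ in $(t,w)$ is $z_t(w)$ times a polynomial in $w$ and $1/t$. Hence each $t$-derivative of $|\nabla f_t(y)|^2/f_t(y)$ is $f_t(y)$ times a sum of products of averages, under $p_y$ with $s=0$, of polynomials in $y-x$ and $1/t$. For $t\in[a,b]\subset(0,\infty)$, H\"older's inequality bounds its absolute value by
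\[
c_1\int(1+|y-x|)^k\,z_t(y-x)f(x)\,dx\le c_2\,f_{2b}(y),
\]
with $k,c_1,c_2$ independent of $t$ and $y$. One may therefore differentiate under the integral sign to any order.
\end{rem}

\section{The third derivative in Costa's EPI}\label{sec3}

The passage from Theorem \ref{main} to the entropy power follows \cite{Tos}; we write it in terms of $u$. By \eqref{mom} and the Cauchy--Schwarz inequality,
\begin{equation}\label{dem}
u'(t)=\frac{nJ(t)}{I(t)^2}\ge1,
\end{equation}
as in \cite{Dem,Vil}. De Bruijn's identity \cite{Sta,DCT} states that $\frac d{dt}H(W_t)=\frac12I(t)$ for $t>0$ whenever $X$ has a finite second moment, as every log-concave vector does. For $N=N(W_t)$ it gives
\begin{equation}\label{der}
N'=\frac Nu,\qquad N''=-\frac N{u^2}\,(u'-1),\qquad
N'''=\frac N{u^3}\,\big[(u'-1)(2u'-1)-u\,u''\big].
\end{equation}
Since $u'\ge1$ and $u''\le0$, all three signs are determined.

\begin{thm}[Toscani \cite{Tos}]\label{epi}
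Under the hypotheses of Theorem \ref{main}, for every $t>0$,
\[
\frac d{dt}N(X+Z_t)>0,\qquad\frac{d^2}{dt^2}N(X+Z_t)\le0,\qquad\frac{d^3}{dt^3}N(X+Z_t)\ge0.
\]
\end{thm}

\section{Isoperimetric inequalities}\label{sec4}

In \cite{Tos}, inequality \eqref{dem} is viewed as an isoperimetric inequality for Fisher information. Theorem \ref{main} says that, for log-concave $X$, the ratio $nJ/I^2$ is nonincreasing in $t$. In terms of $K(t)=I''(t)$ we have
\[
u''=-\frac n{I^2}\Big(K-\frac{2J^2}I\Big),
\]
so this monotonicity amounts to $K\ge2J^2/I$.

The cases of equality can also be read from \eqref{CR}. Since $\lambda_i/(1-h\lambda_i)\ge\lambda_i+h\lambda_i^2+h^2\lambda_i^3$,
\[
I(t-h)\ge I(t)+hJ(t)+h^2\,\E\sum_i\lambda_i^3,\qquad0<h<t.
\]
Taylor's formula then gives $K(t)\ge2\,\E\sum_i\lambda_i^3$, the bound usually drawn from \eqref{boch}. With $c=J(t)/I(t)>0$, it takes the form
\begin{equation}\label{def}
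K(t)-\frac{2J(t)^2}{I(t)}\ge2\,\E\sum_i\lambda_i(\lambda_i-c)^2.
\end{equation}

Suppose that $u''(t)=0$ at some $t>0$. By \eqref{def}, the positivity of $f_t$ and the continuity of $A_t$, every eigenvalue of $A_t(x)$ equals $0$ or $c$, for every $x$. The rank of $A_t(x)$ is then the continuous function $\tr A_t(x)/c$, so it is constant.

This rank is $n$. Indeed, the convex function $-\log f_t$ grows at least linearly, because $f_t$ is integrable. Thus $-\log f_t(x)-\varepsilon\sqrt{1+|x|^2}$ attains its minimum for small $\varepsilon>0$, and $A_t$ is positive definite at the minimum point.

It follows that $A_t\equiv c\,\Id$, so $W_t$ is Gaussian with covariance $\Id/c$. Dividing characteristic functions shows that $X$ is Gaussian with covariance $\sigma\,\Id$, where $\sigma=1/c-t$. By \eqref{der}, $N'''(t)=0$ forces $u''(t)=0$ and leads to the same conclusion. Conversely, for such an $X$ one has $u(t)=N(W_t)=\sigma+t$.

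Hence, among log-concave vectors, equality at some $t>0$ in \eqref{conc}, or in the last inequality of Theorem \ref{epi}, holds exactly for the Gaussian vectors whose covariance is a multiple of the identity.

\section{Conclusions}

For a log-concave $X$, the concavity of $1/I(X+Z_t)$ follows from the Cram\'er--Rao inequality for the conditional densities $p_y$. If the covariances \eqref{cov} are averaged before they are inverted, the same computation leads to the Blachman--Stam bound $u(t)-u(s)\ge t-s$. Inverting them first replaces the slope $1$ by $u'(t)$, which is concavity. In passing from \eqref{CR} to \eqref{key}, log-concavity has a single role: it makes the eigenvalues $\lambda_i$ admissible weights in the Cauchy--Schwarz inequality.

\begin{thebibliography}{99}\small

\bibitem{BFOC} L. Bacharach, C. Fritsche, U. Orguner and E. Chaumette, Some results on tighter Bayesian lower bounds on the mean-square error, arXiv:1907.09509 (2019).

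\bibitem{Bla} N. M. Blachman, The convolution inequality for entropy powers, \emph{IEEE Trans. Inform. Theory} 11 (1965), 267--271.

\bibitem{CG} F. Cheng and Y. Geng, Higher order derivatives in Costa's entropy power inequality, \emph{IEEE Trans. Inform. Theory} 61 (2015), 5892--5905.

\bibitem{Cos} M. H. M. Costa, A new entropy power inequality, \emph{IEEE Trans. Inform. Theory} 31 (1985), 751--760.

\bibitem{Dem} A. Dembo, Simple proof of the concavity of the entropy power with respect to added Gaussian noise, \emph{IEEE Trans. Inform. Theory} 35 (1989), 887--888.

\bibitem{DCT} A. Dembo, T. M. Cover and J. A. Thomas, Information theoretic inequalities, \emph{IEEE Trans. Inform. Theory} 37 (1991), 1501--1518.

\bibitem{GS} Y. Gu and M. Sellke, A counterexample to the Gaussian completely monotone conjecture, arXiv:2605.11656 (2026).

\bibitem{HN} C. Hatsell and L. Nolte, Some geometric properties of the likelihood ratio, \emph{IEEE Trans. Inform. Theory} 17 (1971), 616--618.

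\bibitem{Led} M. Ledoux, Differentials of entropy and Fisher information along heat flow: a brief review of some conjectures, manuscript.

\bibitem{McK} H. P. McKean, Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas, \emph{Arch. Rational Mech. Anal.} 21 (1966), 343--367.

\bibitem{Pre} A. Pr\'ekopa, On logarithmic concave measures and functions, \emph{Acta Sci. Math. (Szeged)} 34 (1973), 335--343.

\bibitem{Sha} C. E. Shannon, A mathematical theory of communication, \emph{Bell System Tech. J.} 27 (1948), 379--423, 623--656.

\bibitem{Sta} A. J. Stam, Some inequalities satisfied by the quantities of information of Fisher and Shannon, \emph{Inform. Control} 2 (1959), 101--112.

\bibitem{Tos} G. Toscani, A concavity property for the reciprocal of Fisher information and its consequences on Costa's EPI, \emph{Physica A} 432 (2015), 35--42; arXiv:1410.2722.

\bibitem{Tos2} G. Toscani, A strengthened entropy power inequality for log-concave densities, \emph{IEEE Trans. Inform. Theory} 61 (2015), 6550--6559.

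\bibitem{Vil} C. Villani, A short proof of the ``concavity of entropy power'', \emph{IEEE Trans. Inform. Theory} 46 (2000), 1695--1696.

\bibitem{Wan} G. Wang, A higher-order Otto calculus approach to the Gaussian completely monotone conjecture, \emph{IEEE Trans. Inform. Theory} 71 (2025), 9135--9162.

\bibitem{WJ} A. Wibisono and V. Jog, Convexity of mutual information along the heat flow, arXiv:1801.06968 (2018).

\bibitem{ZAG} X. Zhang, V. Anantharam and Y. Geng, Gaussian optimality for derivatives of differential entropy using linear matrix inequalities, \emph{Entropy} 20 (2018), 182.

\bibitem{ZFGW} J. Zou, L. Fan, J. Gao and J. Wang, A hexagonal counterexample to log-convexity of Fisher information along the heat flow, arXiv:2605.18081 (2026).

\bibitem{ZFGW2} J. Zou, L. Fan, J. Gao and J. Wang, An explicit family of log-concave counterexamples to the Gaussian completely monotone conjecture, arXiv:2608.30275 (2026).

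\end{thebibliography}

\end{document}
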